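\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[text={440pt,600pt},centering]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Sparsifying non-Gaussian graphical models]{Linear-Size Sparsification of Non-Gaussian Graphical Models under Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graphical models with positive dependence describe financial returns, ordinal responses, images and spin systems. They are easiest to use when their graph is sparse. For Gaussian models that are multivariate totally positive of order two (\MTP), spectral sparsification gives an accurate \MTP{} approximation with linearly many edges. This route is closed for general non-Gaussian models, where a two-sided approximation of the log-density can require quadratically many edges. We prove that linear-size sparsifiers nevertheless exist in Kullback--Leibler divergence. Consider a model on $d$ real variables whose interactions are arbitrary convex functions of pairwise differences, or any pairwise \MTP{} model on a fixed finite alphabet. It lies within divergence $\varepsilon d$ of an \MTP{} model of the same kind on a subgraph with $\mathrm{poly}(1/\varepsilon)\,d$ edges. Nothing is assumed about degrees, interaction strengths, external fields, smoothness or correlation decay, and hard constraints are allowed. The conclusion fails if both convexity and the bound on the alphabet are dropped. As a by-product, every partial order on $d$ elements has a suborder, generated by $\mathrm{poly}(1/\varepsilon)\,d$ relations, with at most $e^{\varepsilon d}$ times as many linear extensions.
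\end{abstract}
\maketitle

\section{Introduction}

A graphical model records which pairs of variables interact directly. When all interactions favor agreement, the natural assumption is multivariate total positivity of order two (\MTP) \cite{KR}. The assumption is not tied to the Gaussian distribution. It holds for ferromagnetic Ising models \cite{LUZ}, for attractive ordinal models, and for continuous fields with robust or constrained increments. The graph of such a model can be complete, and one would like to know how many of its edges are needed.

For Gaussian models, Echave-Sustaeta Rodr\'iguez, Abiad and R\"ottger \cite{EAR} showed that linearly many are enough. They rescale the precision matrix to expose a graph Laplacian and apply the sparsifier of Batson, Spielman and Srivastava \cite{BSS}. The result is an \MTP{} model on a subgraph with $O(d/\varepsilon)$ edges, at Kullback--Leibler (KL) divergence at most $\varepsilon d$. The conclusion makes sense for any distribution. The proof, however, rests on a two-sided comparison of quadratic forms, and the analogous comparison fails already for Ising models with external fields (Proposition~\ref{prop:obstruct}).

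In this paper, we prove linear-size sparsification for two broad non-Gaussian classes: continuous models with arbitrary convex difference potentials, and all pairwise \MTP{} models on a fixed finite alphabet. The sparsifier lives on a subgraph and remains \MTP. The main difficulty comes from edges that are almost always inactive but occasionally exert a very large force. These cannot be subsampled and reweighted. Total positivity lets us trace most such events to an extreme value of a single variable, and excluding all extreme values costs little entropy, however many edges there are.

\paragraph{\bf Related work.}
The closest precedents are \cite{EAR} and its extension to Laplacian-constrained Gaussian and H\"usler--Reiss models \cite{EAR2}, both of which concern quadratic forms. For zero-field Ising models the energy is a cut function, so Theorem~\ref{thm:bss} applies to it directly. Feng, Guo and Zhang \cite{FGZ} use a sparsification of that model for fast sampling. Jambulapati, Lee, Liu and Sidford \cite{JLLS1,JLLS2} obtain two-sided sparsifiers of nearly linear size for sums of norms and for losses satisfying symmetry and growth conditions. One-sided interactions are a known obstruction to such results \cite{FK}. We do not know of an earlier linear bound for either of our classes.

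Several ingredients of our proofs are classical. They include triangular transport \cite{Knothe}, decorrelation by conditioning on a few variables \cite{RT}, the control of positive dependence by covariances \cite{Newman}, the rearrangement inequality for submodular functions \cite{Lorentz}, and the threshold encoding of ordinal variables \cite{SF}. Averaging over a small uniform field is a standard device in statistical mechanics.

\section{Background}

Throughout, $C$ and $c$ are positive universal constants whose values may change. We write $\Ent$ for Shannon or differential entropy, and $\vee,\wedge$ for the coordinatewise maximum and minimum. Graphs are simple, with vertex set $[d]=\{1,\dots,d\}$.

\subsection{Pairwise models and \MTP}

A density $p=e^{-F}/\cZ$ is \MTP{} when its energy is submodular, that is, $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$.

A \emph{convex attractive model} on $\RR^d$ with edge set $E$ has energy
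\begin{equation}\label{eq:convex}
F(x)=\sum_{a\in[d]}U_a(x_a)+\sum_{ab\in E}V_{ab}(x_a-x_b).
\end{equation}
The potentials $U_a,V_{ab}\colon\RR\to(-\infty,\infty]$ are convex and lower semicontinuous, and $0<\cZ<\infty$. A convex function of a difference is submodular, so these models are \MTP. They include every Gaussian \MTP{} model after the diagonal rescaling of \cite{EAR}. They also include total-variation and Huber fields, and uniform laws on polytopes defined by difference constraints. A \emph{reweighting} of \eqref{eq:convex} on $E'\subseteq E$ is a model with finite partition function and energy
\[
\sum_a\bigl(U_a(x_a)+h_ax_a\bigr)+\sum_{ab\in E'}w_{ab}V_{ab}(x_a-x_b),\qquad h_a\in\RR,\quad w_{ab}\ge0,
\]
where $0\cdot\infty=0$. It is again convex attractive.

An \emph{ordinal attractive model} on $\{0,\dots,q-1\}^d$ has energy $\sum_aU_a(x_a)+\sum_{ab\in E}V_{ab}(x_a,x_b)$, with real-valued potentials and each $V_{ab}$ submodular. These are exactly the positive pairwise \MTP{} distributions. For $q=2$ they are the ferromagnetic Ising models with arbitrary fields.

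\subsection{Correlation inequalities, log-concavity, and spectral sparsification}

An \MTP{} law $\pi$ on $\{0,1\}^N$ satisfies $\pi(A)\pi(B)\le\pi(A\vee B)\pi(A\wedge B)$ for all sets $A,B$ \cite{AD}. Under an \MTP{} law, and in particular under a product law, nondecreasing functions are nonnegatively correlated (the FKG inequality). Marginals of a positive \MTP{} density are \MTP, and the conditional law of one coordinate is stochastically increasing in the values of any others \cite{KR}.

Marginals of log-concave densities are log-concave. Let $Z$ be a real log-concave variable with mean zero and variance $\sigma^2$. Its density is at most $1/\sigma$, and \cite{LV}
\begin{equation}\label{eq:lc}
\PP(Z>0)\ge1/e,\qquad \PP(|Z|>t\sigma)\le e^{1-t}.
\end{equation}
Its survival function is log-concave, so its mean residual life is nonincreasing. These facts give
\begin{equation}\label{eq:lc2}
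\EE Z_+=\EE Z_-\ge\sigma/8,\qquad \EE(Z-z)_+\le2\sigma\,\PP(Z>z)\quad(z\ge0).
\end{equation}
By Borell's lemma \cite{Borell}, any log-concave law with mass at least $2/3$ on $[-R,R]$ satisfies $\EE e^{c|Z|/R}\le2$.

\begin{theorem}[\cite{BSS}]\label{thm:bss}
For every weighted graph on $N$ vertices and $\delta\in(0,1)$, some reweighted subgraph with at most $CN/\delta^2$ edges preserves the Laplacian quadratic form within a factor $1\pm\delta$.
\end{theorem}

\section{Sparsification of non-Gaussian \MTP{} models}

We begin with the two main guarantees. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Convex attractive models]\label{thm:convex}
Let $p$ be a convex attractive model on $\RR^d$ and let $\varepsilon\in(0,1)$. There is a reweighting $\widetilde p$ of $p$ on at most $Cd\,\varepsilon^{-14}$ edges with $\KL(p\,\|\,\widetilde p)\le\varepsilon d$. More generally, for every probability measure $\nu$ with $\KL(\nu\,\|\,p)<\infty$, there is such a reweighting with
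\[
\KL(\nu\,\|\,\widetilde p)\le\KL(\nu\,\|\,p)+\varepsilon d .
\]
\end{theorem}

\begin{theorem}[Ordinal attractive models]\label{thm:ordinal}
Let $p$ be an ordinal attractive model on $\{0,\dots,q-1\}^d$ with edge set $E$, or a limit of such models, and let $\varepsilon\in(0,1)$. There is an ordinal attractive model $\widetilde p$ on at most $Cq^{10}d\,\varepsilon^{-9}$ edges of $E$ such that
\[
\widetilde p(x)\ge e^{-\varepsilon d}\,p(x)\qquad\text{for every }x .
\]
In particular, $\KL(p\,\|\,\widetilde p)\le\varepsilon d$.
\end{theorem}

Neither statement requires the model to be correctly specified. In the ordinal case a single sparsifier loses at most $\varepsilon$ nats of log-likelihood per variable and observation, on every training or test set.

Theorem~\ref{thm:convex} allows hard constraints, and its proof then has a geometric consequence.

\begin{corollary}\label{cor:poset}
Let $\varepsilon\in(0,1)$, and let $P\subset\RR^d$ be a full-dimensional polytope defined by bounds on coordinates and by constraints $x_a-x_b\le c_{ab}$. One can discard all but $Cd\,\varepsilon^{-14}$ of the constraints while multiplying the volume by at most $e^{\varepsilon d}$. Consequently, every partial order on $d$ elements has a suborder generated by at most $Cd\,\varepsilon^{-14}$ relations with at most $e^{\varepsilon d}$ times as many linear extensions.
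\end{corollary}

For general polytopes, keeping $O(d)$ facets can cost a factor $d^{\,cd}$ in volume; see \cite{Naszodi}.

The next result delimits the theorems. Part (a), a variant of the obstruction in \cite{FK}, shows that they cannot be obtained from an analogue of the Loewner-order guarantee. Part (b) shows that some dependence on $q$ is necessary, and that total positivity alone does not suffice for continuous variables.

\begin{proposition}[Two obstructions]\label{prop:obstruct}
Let $d$ be even.
\begin{enumerate}
\item[(a)] Each of the two classes contains an energy $F$ with $\min F=0$ such that every pairwise energy $\widetilde F$ with $F/2-d\le\widetilde F\le2F+d$ has at least $d^2/4$ edges.
\item[(b)] For $q=2L$ with $1\le L<d$, there is a limit $p$ of ordinal attractive models such that every pairwise model $\widetilde p$ with $m$ edges has $\KL(p\,\|\,\widetilde p)\ge(d/2-m/L)\log2$. The same bound holds for a pairwise \MTP{} density on $[0,q)^d$, against all pairwise densities with $p$-integrable potentials.
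\end{enumerate}
\end{proposition}

\subsection{Continuous variables: removing one edge at a time}

Theorem~\ref{thm:convex} rests on the fact that a dense model always has an edge that is very cheap to remove.

\begin{proposition}[A removable edge]\label{prop:edge}
There is a universal $D_0$ with the following property. Let $X$ follow a convex attractive model with $Dd$ edges, where $D\ge D_0$. Then there are an edge $ab$ and a supporting line $\ell$ of $V_{ab}$ at $\EE(X_a-X_b)$ such that
\[
\log\frac{\cZ_0\cZ_2}{\cZ^2}\le C D^{-14/13}\log D .
\]
Here $\cZ_0$ and $\cZ_2$ are the partition functions after replacing $V_{ab}$ by $\ell$ and by $2V_{ab}-\ell$, respectively.
\end{proposition}

What matters is that the exponent exceeds one. A cost of order $1/D$ per edge would add up to $d\log d$, whereas this cost is summable. The proof of Theorem~\ref{thm:convex} shows that its guarantee is attained by stepwise backward selection (Algorithm~\ref{alg}). For $E'\subseteq E$, let $\cD(E')$ be the infimum of $\KL(\nu\,\|\,\widetilde p)$ over reweightings on $E'$.

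\begin{algorithm}[ht]
\caption{Backward elimination with refitting}\label{alg}
\begin{algorithmic}[1]
\Require Convex attractive model with edge set $E$; target law $\nu$; edge budget $m$
\State \textbf{Initialize:} $E'\gets E$
\State \textbf{Eliminate:} while $|E'|>m$, delete an edge $e\in E'$ minimizing $\cD(E'\setminus\{e\})$
\State \textbf{Refit:} \Return a reweighting on $E'$ that nearly attains $\cD(E')$
\end{algorithmic}
\end{algorithm}

\subsection{Ordinal variables: imposing many constraints at once}

Discrete models can have coexisting phases, so a different argument is needed. Let $\pi$ be any \MTP{} law on $\{0,1\}^N$ and fix $0<r\le1/20$. For $s\in[0,1]$, put
\begin{equation}\label{eq:tilt}
\pi_s(y)\propto\pi(y)\,e^{rs\sum_ay_a},\qquad \mu_a(s)=\pi_s(y_a=1).
\end{equation}
A bar will denote the average over $s\in[0,1]$.

\begin{proposition}[Simultaneous constraints]\label{prop:freeze}
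Let $\mathcal R$ be the set of ordered pairs $(a,b)$ with $\bar\mu_a\le\bar\mu_b$ and $\overline{\mu_a(1-\mu_b)}\le r^3$. Then
\[
\pi\bigl(y_a\le y_b\text{ for all }(a,b)\in\mathcal R\bigr)\ge\exp\bigl(-CNr\log(1/r)\bigr).
\]
\end{proposition}

The bound does not depend on the size of $\mathcal R$. To prove Theorem~\ref{thm:ordinal}, we use Brouwer's theorem to weaken the model so that every interaction removed belongs to the set $\mathcal R$ of the \emph{weakened} model. What remains consists of linearly many edges together with a graph of linear total weight. Theorem~\ref{thm:bss} handles the latter.

\section{Discussion}

Linear-size sparsification under total positivity does not depend on a quadratic energy. It holds at every interaction strength for convex difference potentials and for finite ordered alphabets, including models that have no sparse two-sided approximation. Within these classes, restricting attention to graphs of bounded average degree therefore costs an arbitrarily small amount of log-likelihood per variable, uniformly in the dimension.

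\paragraph{\bf Limitations.}
The exponents $14$ and $9$ are not optimized, and for Gaussian models the bound $O(d/\varepsilon)$ of \cite{EAR} is better. We control the divergence in the direction relevant to likelihood; with hard constraints the reverse divergence can be infinite. We give no running-time bounds, and we do not treat interactions of order higher than two.

\appendix
\section{Proofs}\label{app}

\subsection{Three lemmas}

The first lemma bounds the cost of removing one edge. Let $Z$ have mean zero, variance $\sigma^2$ and a positive log-concave density $\rho$. Let $V\ge0$ be convex and $C^1$ with $V(0)=0$, and fix $0<\tau\le1/20$. Define $z_1<z_2$ by $\PP(Z>z_1)=2\tau$ and $\PP(Z>z_2)=\tau$. By \eqref{eq:lc} and the density bound,
\begin{equation}\label{eq:z1}
\sigma/4\le z_1\le C\sigma\log(1/\tau).
\end{equation}
Set
\[
W^+(z)=\bigl[V(z)-V(z_2)-V'(z_2)(z-z_2)\bigr]\mathbf 1_{z>z_2},\qquad B^+=(z_2-z_1)\,\EE (W^+)'(Z).
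\]
Define $W^-$ and $B^-$ for the lower tail by reflection. The function $V^0=V-W^+-W^-$ is convex and nonnegative, and vanishes at $0$. Put $A=\EE V(Z)$ and $B=B^++B^-$.

\begin{lemma}\label{lem:1d}
Suppose that $\rho e^V$ is log-concave and integrable, $B\le\tau/2$ and $A\le c\tau^2$. Then
\[
\log\EE e^{V(Z)}+\log\EE e^{-V(Z)}\le8B+CA^2/\tau^4 .
\]
\end{lemma}

\begin{proof}
The function $g=\rho e^{W^++W^-}=\rho e^Ve^{-V^0}$ is log-concave and integrable. Let $G(z)=\int_z^\infty g$ and $t=G(z_2)$, so that $G(z_1)=t+\tau$. Since $G$ is log-concave, for $z\ge z_2$ we have
\[
\frac{g(z)}{G(z)}\ge\frac{\log(1+\tau/t)}{z_2-z_1}\ge\frac{\tau}{(t+\tau)(z_2-z_1)} .
\]
Integration by parts now gives
\[
t-\tau=\int_{z_2}^\infty g\,(1-e^{-W^+})=\int_{z_2}^\infty (W^+)'e^{-W^+}G\le\frac{t+\tau}{\tau}\,B^+ .
\]
As $B^+\le\tau/2$, it follows that $t-\tau\le4B^+$. The lower tail is treated in the same way, so $\int g\le1+4B\le1.1$.

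By Chebyshev's inequality, the log-concave density $g/\int g$ has mass at least $2/3$ on $[-2\sigma,2\sigma]$. Write $\EE_g$ for its expectation. The density bound on $\rho$ gives
\[
A\ge V'(z_2)\,\EE(Z-z_2)_+\ge V'(z_2)\,\tau^2\sigma/2,
\]
and likewise on the left. Hence $0\le V^0(z)\le\kappa|z|/\sigma$ with $\kappa=2A/\tau^2$. By Borell's lemma,
\[
\EE_ge^{V^0}\,\EE_ge^{-V^0}\le(\EE_g\cosh V^0)^2\le e^{C\kappa^2}.
\]
The claim follows because $\EE e^{V(Z)}=\int ge^{V^0}$ and $\EE e^{-V(Z)}\le\int ge^{-V^0}$.
\end{proof}

The second lemma decorrelates most pairs, each relative to its own scale.

\begin{lemma}\label{lem:pin}
Let $X\in\RR^d$ be centered with nonsingular covariance. Put $\sigma_{ab}^2=\EE(X_a-X_b)^2$, and let $2\le k\le d$ be an integer. For $S\subseteq[d]$, let $\Sigma^S$ be the covariance of the residual in the linear regression of $X$ on $X_S$. There is a set $S$ with $|S|\le17d/k$ such that every matrix $0\preceq\Gamma\preceq\Sigma^S$ satisfies $\Gamma_{ab}\le k^{-4}\sigma_{ab}^2$ for all but $2k^9d$ pairs $a\ne b$.
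\end{lemma}

\begin{proof}
In the metric $\sigma$, let $R_a>0$ be the radius of the smallest closed ball around $a$ with at least $k$ points. Go through these balls in order of increasing radius, keeping each one that is disjoint from those already kept. Their centers form a set $S$ with $|S|\le d/k$, and each $a$ is within $2R_a$ of $S$. Thus the matrix $Q_{ab}=\Sigma^S_{ab}/(R_aR_b)$ has diagonal entries at most $4$. This persists when $S$ is enlarged.

If $\|Q\|_F^2>kd$, some column $b$ has squared norm greater than $k$. Adding $b$ to $S$ lowers $\operatorname{tr}Q$ by $\sum_aQ_{ab}^2/Q_{bb}>k/4$. After at most $16d/k$ additions we therefore have $\|Q\|_F^2\le kd$.

The Frobenius norm is monotone on positive semidefinite matrices, so $\sum_{a,b}\Gamma_{ab}^2/(R_aR_b)^2\le kd$. Hence at most $k^9d$ pairs have $\Gamma_{ab}>k^{-4}R_aR_b$. At most $kd$ pairs have $\sigma_{ab}<\max(R_a,R_b)$. All other pairs satisfy the claim.
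\end{proof}

The third lemma truncates the upper tails of all coordinates at once, while hardly increasing the mean of any convex difference potential. Let $Y$ be a square-integrable random vector. Let $M^t$ be the coordinatewise maximum of $t$ independent copies of $Y$, independent also of $Y$. For $k\ge2$, define the \emph{upper clipping map} of $Y$ by
\[
\phi(y)=\frac1k\sum_{t=1}^k\EE\,(y\wedge M^t).
\]
Each $\phi_a$ is a nondecreasing $1$-Lipschitz function of $y_a$ alone, and $\phi\le\EE M^k$. The lower clipping map is defined by exchanging maxima and minima, and has the mirrored properties.

\begin{lemma}\label{lem:clip}
The upper clipping map has the following properties.
\begin{enumerate}
\item[(i)] For convex $g\ge0$, \ $\EE g\bigl(\phi_a(Y_a)-\phi_b(Y_b)\bigr)\le(1+1/k)\,\EE g(Y_a-Y_b)$.
\item[(ii)] $\EE\phi(Y)=\EE Y-(\EE M^{k+1}-\EE Y)/k$.
\item[(iii)] If $Y_a$ has no atoms, then $\phi_a$ is $C^1$, $\phi_a(Y_a)$ has no atoms, and $\EE\log\phi_a'(Y_a)\ge-C(\log k)/k$.
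\end{enumerate}
\end{lemma}

\begin{proof}
The function $G(y)=g(y_a-y_b)$ is submodular, and $Y\vee M^t$ has the law of $M^{t+1}$. Therefore
\[
\EE G(Y\wedge M^t)+\EE G(M^{t+1})\le\EE G(Y)+\EE G(M^t).
\]
Summing over $t$ gives $\sum_{t\le k}\EE G(Y\wedge M^t)\le(k+1)\EE G(Y)$, and Jensen's inequality proves (i). For $G(y)=y_a$ the display is an equality, which proves (ii).

For (iii), we have $\phi_a'(y)=\frac1k\sum_{t\le k}(1-u^t)$ with $u=\PP(Y_a\le y)$. This is continuous, and it is positive when $u<1$. At $y=Y_a$ the variable $u$ is uniform. The last claim follows from the concavity of the logarithm and
\[
-\int_0^1\log(1-u^t)\,du=\sum_{j\ge1}\frac1{j(jt+1)}\le\frac2t .\qedhere
\]
\end{proof}

\subsection{Proofs for convex attractive models}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Until Step 6 we assume that all potentials are smooth, with second derivatives bounded above and away from zero. No constant will depend on these bounds. Translate so that $\EE X=0$, and set
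\[
k=\lfloor D^{1/13}\rfloor,\qquad \tau=k^{-3},\qquad \lambda=(\log k)/k .
\]
Then $k\le d$, and $k$ is as large as we wish if $D_0$ is large.

Add a coordinate $x_0=0$ and regard $U_a$ as the potential of an edge $a0$. Subtract from each potential its tangent at $0$. Then
\[
F(x)=\text{affine}+\sum_{e=ab}V_e(x_a-x_b),\qquad V_e\ge0,\quad V_e(0)=0.
\]
Write $Z_e=X_a-X_b$ and $\sigma_e^2=\EE Z_e^2$. Let $A_e,B_e,V_e^0,W_e^\pm$ be the quantities defined before Lemma~\ref{lem:1d}. Convexity and integration by parts give
\begin{equation}\label{eq:A}
\sum_eA_e=\EE F(X)-F(0)\le\EE\langle\nabla F(X),X\rangle=d .
\end{equation}
We will build a competitor $X'$ that avoids the tails of most edges, and deduce a much smaller bound for the $B_e$.

\emph{Step 1: averaging out a few variables.}
Take $S$ from Lemma~\ref{lem:pin} and order $[d]$ so that $S$ comes first. Generate $X$ from independent uniform variables $\xi_1,\dots,\xi_d$ by successive conditional quantile functions. Then $X_a$ depends only on $\xi_1,\dots,\xi_a$, and by \MTP{} it is nondecreasing in each of them. Writing $\partial_a=\partial/\partial\xi_a$, we have $\Ent(X)=\sum_a\EE\log\partial_aX_a$, and all terms are finite.

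Let $Y=\EE[X\mid\xi_{S^c}]$. For $a\in S\cup\{0\}$ we have $Y_a=0$. For the other $a$, the variable $Y_a$ is strictly increasing and locally absolutely continuous in $\xi_a$. By Jensen's inequality, for these $a$ and for every edge $e=bb'$ and convex $g$,
\begin{equation}\label{eq:jensen}
\EE\log\partial_aY_a\ge\EE\log\partial_aX_a,\qquad \EE g(Y_b-Y_{b'})\le\EE g(Z_e).
\end{equation}
Since $X_S$ is centered and independent of $\xi_{S^c}$, the vector $Y$ is also the conditional expectation of the regression residual. Hence $\Cov(Y)\preceq\Sigma^S$. Call $e=ab\in E$ \emph{weak} if $\Cov(Y_a,Y_b)\le k^{-4}\sigma_e^2$. By Lemma~\ref{lem:pin}, at least $Dd/2$ edges are weak.

\emph{Step 2: the competitor.}
Let $\phi$ be the upper clipping map of $Y$, and let $\psi$ be the lower clipping map of $\phi(Y)$. Put $\widehat Y=\psi(\phi(Y))$ and $v=\EE\widehat Y$.

Fix $e=ab$. By \eqref{eq:lc}, \eqref{eq:jensen} and Lemma~\ref{lem:clip}(i), the increments of $Y$ and of $\phi(Y)$ along $e$ satisfy $\EE\cosh(c\,\cdot/\sigma_e)\le C$. So the largest absolute value among $k+1$ copies of either increment has mean at most $C\sigma_e\log k$. Now apply Lemma~\ref{lem:clip}(ii) twice, using $|\max_ty_a^t-\max_ty_b^t|\le\max_t|y_a^t-y_b^t|$ and the same inequality for minima. This gives
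\begin{equation}\label{eq:v}
|v_a-v_b|\le C\lambda\sigma_e .
\end{equation}
With $\theta=C_1\lambda$ for a sufficiently large universal $C_1$, define
\[
X'=(1-\theta)(\widehat Y-v),\qquad Z_e'=X_a'-X_b' .
\]
Then $\EE X'=0$. Moreover $Z_e'=(1-\theta)(\widehat Y_a-\widehat Y_b)+\theta\zeta$ for a constant $\zeta$ with $|\zeta|\le\sigma_e/8$.

Let $g\ge0$ be convex with $g(0)=0$. If $\zeta\ge0$, then \eqref{eq:lc2} gives $g(\zeta)\le g(\EE(Z_e)_+)\le\EE g(Z_e)$. The case $\zeta<0$ is symmetric. By Lemma~\ref{lem:clip}(i), \eqref{eq:jensen} and convexity,
\begin{equation}\label{eq:energy}
\EE g(Z_e')\le(1+3/k)\,\EE g(Z_e).
\end{equation}

\emph{Step 3: the competitor avoids the tails of weak edges.}
Let $e=ab$ be weak. Write $\sigma=\sigma_e$, and let $z_1$ be the upper $2\tau$-quantile of $Z_e$. We claim that $Z_e'\le z_1$ almost surely. The corresponding lower bound follows by exchanging $a$ and $b$.

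Let $Y^*$ be an independent copy of $Y$. For every $u\in\RR$,
\[
\EE(Y_a-Y_b^*-u)_+-\EE(Y_a-Y_b-u)_+=\int\Cov\bigl(\mathbf 1_{Y_a>t+u},\mathbf 1_{Y_b>t}\bigr)\,dt .
\]
The right side is nonnegative by the FKG inequality, because $Y$ is nondecreasing in $\xi$. Its integral over $u$ is $\Cov(Y_a,Y_b)\le k^{-4}\sigma^2$. So it is at most $k^{-3}\sigma$ for some $u\in[z_1,z_1+\sigma/k]$. For this $u$, \eqref{eq:jensen} and \eqref{eq:lc2} give $\EE(Y_a-Y_b^*-u)_+\le5k^{-3}\sigma$.

Let $M$ and $L$ be the maximum and the minimum of two independent families of $k+1$ copies of $Y$. Then
\begin{equation}\label{eq:ML}
\EE M_a-\EE L_b\le u+(k+1)^2\,\EE(Y_a-Y_b^*-u)_+\le z_1+C\sigma/k .
\end{equation}
Exchanging $a$ and $b$, and using $\EE L_a\le0$ and \eqref{eq:z1}, we also obtain $\EE M_b\le C\sigma\log k$.

Since $\phi(Y)\le\EE M$ almost surely, the definition of $\psi$ gives $\widehat Y\le\EE M$. It also gives $\widehat Y\ge\EE\phi(L)$, as $\phi$ commutes with minima. The function $y-\phi_b(y)$ is nondecreasing, so Lemma~\ref{lem:clip}(ii) yields
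\[
\EE\phi_b(L_b)\ge\EE L_b-\EE\bigl(Y_b-\phi_b(Y_b)\bigr)=\EE L_b-\EE M_b/k .
\]
Together with \eqref{eq:v} and \eqref{eq:ML}, this shows that $Z_e'\le(1-\theta)(z_1+C\lambda\sigma)$. The constant $C$ does not depend on $C_1$. Since $z_1\ge\sigma/4$, the claim holds when $C_1$ is large.

\emph{Step 4: the entropy of the competitor.}
For $0<t<1$, let $X^t=(1-t)X+tX'$. Its $a$th coordinate depends only on $\xi_1,\dots,\xi_a$ and is strictly increasing in $\xi_a$. So $\Ent(X^t)=\sum_a\EE\log\partial_aX_a^t$.

For $a\in S$ we have $X_a'=0$. For $a\in[d]\setminus S$, the chain rule, \eqref{eq:jensen} and Lemma~\ref{lem:clip}(iii) give $\EE\log\partial_aX_a'\ge\EE\log\partial_aX_a-C\lambda$. By concavity of the logarithm,
\[
\Ent(X^t)\ge\Ent(X)+|S|\log(1-t)-Ct\lambda d .
\]
The law of $X$ minimizes $\EE F-\Ent$, so $\EE F(X)-\EE F(X^t)\le\Ent(X)-\Ent(X^t)$. Divide by $t$ and let $t\downarrow0$, which is legitimate because $F$ has bounded Hessian. We obtain
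\begin{equation}\label{eq:virial}
\sum_e\EE\bigl[V_e'(Z_e)(Z_e-Z_e')\bigr]=\EE\langle\nabla F(X),X-X'\rangle\le|S|+C\lambda d\le C\lambda d .
\end{equation}
The affine part of $F$ does not contribute, since $X$ and $X'$ are centered.

\emph{Step 5: choosing the edge.}
If $e$ is not weak, or is incident to $0$, then convexity and \eqref{eq:energy} bound its term in \eqref{eq:virial} below by $\EE V_e(Z_e)-\EE V_e(Z_e')\ge-3A_e/k$.

If $e$ is weak, write $V_e=V_e^0+W_e^++W_e^-$. The part $V_e^0$ contributes at least $-3A_e/k$ for the same reason. The derivative of $W_e^+$ is nonnegative and vanishes unless $Z_e>z_2$. In that case $Z_e-Z_e'\ge z_2-z_1$ by Step 3. So $W_e^+$ contributes at least $B_e^+$, and similarly $W_e^-$ contributes at least $B_e^-$. With \eqref{eq:A}, we conclude that
\[
\sum_{e\text{ weak}}B_e\le C\lambda d .
\]
Some weak edge therefore has $A_e+B_e/\lambda\le C/D$.

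Lemma~\ref{lem:1d} applies to this edge. Its smallness conditions hold because $D\ge k^{13}$. The function $\rho e^{V_e}$ is proportional to a marginal of $e^{-(F-V_e)}$, which is log-concave and integrable. Thus
\[
\log\frac{\cZ_0\cZ_2}{\cZ^2}=\log\EE e^{V_e(Z_e)}+\log\EE e^{-V_e(Z_e)}\le C\Bigl(\frac\lambda D+\frac{k^{12}}{D^2}\Bigr)\le CD^{-14/13}\log D .
\]

\emph{Step 6: general potentials.}
Replace each potential $V$ by its Moreau envelope $\inf_y\{V(y)+\frac n2(z-y)^2\}$. Convolve the envelope with a centered Gaussian of variance $n^{-2}$, and add $z^2/n$. The resulting potentials satisfy the assumptions of Steps 1--5. They dominate the envelopes and converge pointwise to the original potentials.

The sums of the envelopes increase to $F$, whose sublevel sets are bounded. Fix $x^0$ with $F(x^0)<\infty$ and a sphere around $x^0$ on which $F>F(x^0)+1$. By compactness, one of these sums also exceeds $F(x^0)+1$ on the sphere, so by convexity it grows at least linearly at infinity. Dominated convergence now gives convergence of the partition functions and of the means.

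Pass to a subsequence along which the chosen edge $ab$ is constant. The point $\EE(X_a-X_b)$ is interior to the domain of $V_{ab}$. Along a further subsequence, the tangents therefore converge to a supporting line $\ell$ at that point. Fatou's lemma, applied to $\cZ_0$ and $\cZ_2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The energy $F$ grows at least linearly at infinity, so $\frac12\EE_\nu F\le\KL(\nu\,\|\,p)+\log\EE_pe^{F/2}<\infty$. Hence $\nu$ has finite entropy and a finite first moment. Every potential has an affine minorant and is therefore $\nu$-integrable. For each reweighting we thus have $\KL(\nu\,\|\,\widetilde p)=\EE_\nu\widetilde F+\log\widetilde\cZ-\Ent(\nu)$.

Let $|E'|=j\ge D_0d$, and let $c_j$ be the bound of Proposition~\ref{prop:edge} at $D=j/d$. We claim that
\begin{equation}\label{eq:step}
\min_{e\in E'}\cD(E'\setminus\{e\})\le\cD(E')+c_j .
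\end{equation}
Take a reweighting $p_1$ on $E'$ with $\KL(\nu\,\|\,p_1)\le\cD(E')+\delta$. If one of its weights is zero, delete that edge. Otherwise apply Proposition~\ref{prop:edge} to $p_1$. It produces an edge $e$, a reweighting $p_0$ on $E'\setminus\{e\}$ and a reweighting $p_2$ on $E'$. The energy of $p_1$ is the average of their energies, so
\[
\KL(\nu\,\|\,p_0)+\KL(\nu\,\|\,p_2)-2\KL(\nu\,\|\,p_1)\le c_j .
\]
Since $\KL(\nu\,\|\,p_2)\ge\cD(E')$, we get $\KL(\nu\,\|\,p_0)\le\cD(E')+c_j+2\delta$. Letting $\delta\downarrow0$ proves \eqref{eq:step}.

Initially $\cD(E)\le\KL(\nu\,\|\,p)$. For $m\ge D_0d$, Algorithm~\ref{alg} increases $\cD$ by at most
\[
\sum_{j>m}c_j\le Cd\,(m/d)^{-1/13}\log(m/d).
\]
This is at most $\varepsilon d/2$ for $m=\lceil C'd\,\varepsilon^{-14}\rceil$, with $C'$ a large universal constant. Finally, choose a reweighting within $\varepsilon d/2$ of the infimum.
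\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poset}]
The uniform law on $P$ is a convex attractive model whose potentials take only the values $0$ and $\infty$. In Proposition~\ref{prop:edge} we then have $\ell=0$ and $\cZ_2=\cZ$, and $\cZ_0$ is the volume after deleting the constraints on one edge. Delete edges one at a time and sum the $c_j$ as above. For a partial order $\prec$, apply this to $\{x\in[0,1]^d: x_a\le x_b\text{ whenever }a\prec b\}$. The volume of this polytope is the number of linear extensions divided by $d!$ \cite{Stanley}.
\end{proof}

\subsection{Proofs for ordinal attractive models}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
Draw $s$ uniformly from $[0,1]$, and then draw $Y\sim\pi_s$. A \emph{pattern} $\beta\in\{0,\frac12,1\}^N$ describes the subcube $[\beta]$ in which $y_a$ is free if $\beta_a=\frac12$ and equals $\beta_a$ otherwise. We first construct a random pattern $B$ of small entropy with $Y\in[B]$.

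By the FKG inequality, each $\mu_a$ is nondecreasing. Let $l_a$ and $1-u_a$ be the lengths of the intervals $\{\mu_a<r\}$ and $\{\mu_a>1-r\}$. Start with $B_a=\frac12$ if $s\in(l_a,u_a)$, and $B_a=Y_a$ otherwise. Then $\PP(B_a=0)\ge l_a-r$ and $\PP(B_a=1)\ge1-u_a-r$.

For $(a,b)\in\mathcal R$ we have $\mu_a(1-\mu_b)\ge r^2$ on $(l_a,u_b)$, so $u_b-l_a\le r$. Consequently,
\[
\PP(B_a=0)+\PP(B_b=1)\ge1-3r .
\]
Now use independent coins to reveal some further zeros of each $Y_a$, until $\PP(B_a=0)$ has either risen by $3r$ or reached its maximum $1-\bar\mu_a$. Do the same for ones, where the maximum is $\bar\mu_a$. Afterwards,
\begin{equation}\label{eq:cover}
\PP(B_a=0)+\PP(B_b=1)\ge1\qquad\text{for all }(a,b)\in\mathcal R .
\end{equation}
Indeed, either one of the two terms rose by $3r$, or their sum is $1-\bar\mu_a+\bar\mu_b\ge1$.

Outside an event of probability $7r$, the coordinate $B_a$ equals $0$, $\frac12$ or $1$ according as $s<l_a$, $s\in(l_a,u_a)$ or $s>u_a$. Fano's inequality and subadditivity give $\Ent(B\mid s)\le CNr\log(1/r)$. Since $Y\in[B]$, we have $\PP(B=\beta\mid s)\le\pi_s([\beta])\le e^{rN}\pi([\beta])$. The function $\Phi(\beta)=-\log\pi([\beta])\in[0,\infty]$ therefore satisfies
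\begin{equation}\label{eq:Phi}
\EE\Phi(B)\le rN+\Ent(B\mid s)\le CNr\log(1/r).
\end{equation}

The function $\Phi$ is submodular by the inequality of \cite{AD}. Consider the compact set of laws on patterns that have the same one-dimensional marginals as $B$ and no larger mean of $\Phi$. Choose one that maximizes the mean of $(\sum_a\beta_a)^2$. Its support is a chain. Otherwise, moving equal masses from two incomparable patterns to their join and meet would stay in the set and increase this mean.

For $(a,b)\in\mathcal R$, the events $\{\beta_a\ne0\}$ and $\{\beta_b=1\}$ are upper segments of the chain. By \eqref{eq:cover}, the first is contained in the second. So for every pattern $\beta$ in the chain, all the constraints hold throughout $[\beta]$. By \eqref{eq:Phi}, one of these patterns has $\Phi(\beta)\le CNr\log(1/r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
If $p$ is a limit of models $p_n$, then $p\le e^{\varepsilon d/2}p_n$ for large $n$. So we may assume that $p$ is itself ordinal attractive.

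\emph{Step 1: binary encoding.}
Encode each $x_i$ by the bits $\mathbf 1_{x_i\ge j}$ for $1\le j<q$. This identifies the state space with a sublattice $\Lambda\subseteq\{0,1\}^N$, where $N=(q-1)d$. Expand each potential in these bits. The quadratic coefficients are its mixed second differences, which are nonpositive. Since $-2y_ay_b=|y_a-y_b|-y_a-y_b$, up to an additive constant we have
\[
F(y)=\langle h,y\rangle+\sum_{e=ab}J_e|y_a-y_b|,\qquad J_e\ge0,\quad y\in\Lambda .
\]
Each edge $e$ in this sum lies over an edge of $E$. Conversely, every energy of this form is ordinal attractive.

\emph{Step 2: a self-consistent weakening.}
For parameters $w_e\in[0,1]$ and $f_e\in[-1,1]$, let
\[
F'(y)=\langle h,y\rangle+\sum_{e=ab}J_e\bigl[w_e|y_a-y_b|+(1-w_e)f_e(y_a-y_b)\bigr].
\]
Let $\pi=\mathbf 1_\Lambda e^{-F'}/\cZ'$, which is \MTP, and use the notation \eqref{eq:tilt}. Set
\[
g_e=\min\bigl\{\overline{\mu_a(1-\mu_b)},\ \overline{\mu_b(1-\mu_a)}\bigr\}.
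\]
The first entry attains the minimum when $\bar\mu_a\le\bar\mu_b$. Consider the map $(w_e,f_e)\mapsto(w_e+g_e-r^3,\ f_e+\bar\mu_a-\bar\mu_b)$, followed by projection onto the parameter box. It is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point,
\begin{align*}
w_e>0&\ \Rightarrow\ g_e\ge r^3, & f_e>-1&\ \Rightarrow\ \bar\mu_a\ge\bar\mu_b,\\
w_e<1&\ \Rightarrow\ g_e\le r^3, & f_e<1&\ \Rightarrow\ \bar\mu_a\le\bar\mu_b .
\end{align*}
We have
\[
F-F'=\sum_eJ_e(1-w_e)\bigl[(1-f_e)(y_a-y_b)_++(1+f_e)(y_b-y_a)_+\bigr]\ge0 .
\]
The coefficient of $(y_a-y_b)_+$ can be positive only if $(a,b)\in\mathcal R$, and similarly with $a$ and $b$ exchanged. So $F=F'$ on the event in Proposition~\ref{prop:freeze}, and
\begin{equation}\label{eq:ZZ}
\cZ'\le\cZ\exp\bigl(CNr\log(1/r)\bigr).
\end{equation}

\emph{Step 3: the remaining edges.}
Let $c_e=\overline{\Cov_{\pi_s}(y_a,y_b)}$ and $t_e=\min\{\overline{\pi_s(y_a>y_b)},\overline{\pi_s(y_b>y_a)}\}$. Then $g_e=c_e+t_e$.

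All covariances are nonnegative, and $\frac{d}{ds}\sum_a\mu_a=r\sum_{a,b}\Cov_{\pi_s}(y_a,y_b)$. Hence $2\sum_ec_e\le N/r$, and at most $N/r^4$ edges have $c_e\ge r^3/2$. We keep these edges as they are.

Every other edge with $w_e>0$ has $t_e\ge r^3/2$. We now bound the total weight of these edges. Since $\Ent(\pi_s)\le N\log2$ and the tilt lies in $[0,rN]$, we have $\EE_{\pi_s}F'\le\min_\Lambda F'+N$. The vectors $y^u=(\mathbf 1_{\bar\mu_a>u})_a$ belong to $\Lambda$, so
\[
N\ge\overline{\EE_{\pi_s}F'}-\int_0^1F'(y^u)\,du=\sum_eJ_ew_e\Bigl(\overline{\EE_{\pi_s}|y_a-y_b|}-|\bar\mu_a-\bar\mu_b|\Bigr)=2\sum_eJ_ew_et_e .
\]
The weights $J_ew_e$ of these other edges thus sum to at most $N/r^3$.

Apply Theorem~\ref{thm:bss} to them with $\delta=r^4$, noting that $|y_a-y_b|=(y_a-y_b)^2$. We obtain an ordinal attractive energy $\widetilde F$ with at most $CN/r^8$ edges and $|\widetilde F-F'|\le rN$ on $\Lambda$. By $F'\le F$ and \eqref{eq:ZZ},
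\[
\widetilde p\ \ge\ e^{-2rN}\,\frac{e^{-F'}}{\cZ'}\ \ge\ p\,\exp\bigl(-CNr\log(1/r)\bigr).
\]
Take $r=c(\varepsilon/q)^{9/8}$ with $c$ small. Then $CNr\log(1/r)\le\varepsilon d$, and the number of edges is at most $Cq^{10}d\,\varepsilon^{-9}$.
\end{proof}

\subsection{Proof of the obstructions}

\begin{proof}[Proof of Proposition~\ref{prop:obstruct}]
(a) Split $[d]$ into halves $I$ and $I'$, and let $F(x)=9d\sum_{a\in I,\,b\in I'}(x_a-x_b)_+$ on $\{0,1\}^d$ or on $[0,1]^d$. Suppose that $\widetilde F$ omits an edge $ab$ with $a\in I$ and $b\in I'$. Fix the other coordinates at $0$ on $I$ and at $1$ on $I'$. Then $F=9d$ at $(x_a,x_b)=(1,0)$, and $F=0$ at the other three corners. But
\[
\widetilde F(1,0)=\widetilde F(0,0)+\widetilde F(1,1)-\widetilde F(0,1)\le3d<9d/2-d,
\]
a contradiction.

(b) Choose edge-disjoint perfect matchings $M_0,\dots,M_{L-1}$ of $[d]$. Draw $t$ uniformly from $\{0,\dots,L-1\}$. Set $x_a=2t+\eta_a$, where the bits $\eta_a$ are uniform subject to $\eta_a=\eta_b$ for $ab\in M_t$. This law $p$ is the limit as $n\to\infty$ of the ordinal attractive models with energies
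\[
n\sum_{a<b}\bigl|\lfloor x_a/2\rfloor-\lfloor x_b/2\rfloor\bigr|+n\sum_t\sum_{ab\in M_t}\bigl|\mathbf 1_{x_a>2t}-\mathbf 1_{x_b>2t}\bigr| .
\]
Let $\widetilde p$ have edge set $E'$ with $|E'|=m$. Define $\nu$ in the same way as $p$, but with $M_t\cap E'$ in place of $M_t$. The laws $\nu$ and $p$ have the same marginals on every vertex and on every edge of $E'$, so $\EE_\nu\log\widetilde p=\EE_p\log\widetilde p$. Therefore
\[
\KL(p\,\|\,\widetilde p)\ge\Ent(\nu)-\Ent(p)=\frac{\log2}{L}\sum_t|M_t\setminus E'|\ge\Bigl(\frac d2-\frac mL\Bigr)\log2 .
\]
For the continuous version, apply the same argument to the densities $p(\lfloor x\rfloor)$ and $\nu(\lfloor x\rfloor)$ on $[0,q)^d$. The first of these is pairwise and \MTP.
\end{proof}

\end{document}
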